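# Star Inequalities and the Mixed Vertex Packing Polytope with Binary Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atamtürk, Nemhauser and Savelsbergh showed that star inequalities and bounds describe the mixed vertex packing polytope when no two binary variables conflict. We determine how far this theorem extends to arbitrary conflict graphs when all valid inequalities in the binary variables alone are admitted. The star inequalities complete the description if and only if no continuous vertex lies on a chordless odd cycle. Our main theorem characterizes the graphs for which, for all weights, inequalities involving one continuous variable and its neighbors complete the description. These include all bipartite and all chordal graphs. We give a similar characterization for an explicit intermediate class of inequalities. We also settle the complexity conjecture of the same authors: the problem is polynomially solvable on chordal graphs, but NP-hard on comparability graphs and hence on perfect graphs.

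KEY WORDS: mixed vertex packing, star inequalities, mixing sets, convex hull, perfect graphs.

## 1 Introduction

We characterize the conflict graphs for which the convex hull of a mixed vertex packing set can always be assembled one star at a time. The *mixed vertex packing problem* (MVPP) of Atamtürk, Nemhauser and Savelsbergh [1] is to maximize a linear function over

$$
\begin{aligned}
\mathrm{MVP}=\{\,x\in\{0,1\}^N,\ y\in\mathbb R^M:\quad x_i+x_j&\le 1, &&(i,j)\in E,\\
a_{ik}x_i+y_k&\le u_k, &&(i,k)\in F,\\
0\le y_k&\le u_k, &&k\in M\,\}.
\end{aligned}
$$

The *weights* $a_{ik}$ and $u_k$ are positive and finite, with $a_{ik}\le u_k$. The *mixed conflict graph* $G=(N\cup M,E\cup F)$ has binary vertices $N$, continuous vertices $M$, binary edges $E$ and mixed edges $F$. No two continuous vertices are adjacent.

The central result of [1, Theorem 3.6] is that the star inequalities and the bounds describe conv(MVP) if $E=\emptyset$. The same paper proves that MVPP is polynomially solvable on bipartite graphs. Its Section 5 conjectures polynomial solvability on chordal graphs, on comparability graphs, and possibly on all perfect graphs. Our references to [1] use the 1998 version.

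Star inequalities are the binary case of the mixing inequalities of Günlük and Pochet [10]. Kılınç-Karzan, Küçükyavuz and Lee [12] derived the theorem for $E=\emptyset$ from a result on submodular epigraphs [3], and studied an additional constraint linking the continuous variables; see [15] for a recent application. Bipartite instances are closely related to the mixed-integer covers of [5, 7]. Qian, Li, Chen and Dai [18] allow binary conflicts forming disjoint cliques, and describe the convex hull for a single concave function of a linear form. We allow arbitrary binary conflicts and any number of continuous variables.

Let $Q$ be the vertex packing polytope of the subgraph induced by $N$. We say that a class of valid inequalities *suffices* if conv(MVP) consists of the points with $x\in Q$ and $y\ge0$ that satisfy them. Every description of conv(MVP) must account for $Q$, because $Q\times\{0\}$ is a face. If the binary subgraph is perfect, $Q$ is given by the nonnegativity and clique inequalities [4].

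Call a cycle *clean* if it contains a continuous vertex and none of its chords is a binary edge. Triangles count as chordless cycles. We prove three characterizations, none of which assumes that $G$ is perfect.

1. For any fixed weights, the star inequalities suffice if and only if no continuous vertex lies on a chordless odd cycle (Theorem 3.5).
2. The clique-star inequalities, which include the star and mixed clique inequalities of [1], suffice for all weights if and only if every clean odd cycle is a triangle (Theorem 3.4).
3. Inequalities involving only one continuous variable and its neighbors suffice for all weights if and only if $G$ is *local*, that is, satisfies conditions (L1) and (L2) of Section 2 (Theorem 3.3). Bipartite graphs and chordal graphs are local.

Section 2 develops the structure of local graphs. Section 3 proves the characterizations and shows that MVPP is polynomially solvable on local graphs with perfect binary subgraph. In Section 4 we prove NP-hardness on comparability graphs, and classify the complexity on perfect graphs with one forbidden induced subgraph. Section 5 gives an extension to submodular functions.

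We use the following notation. The subgraph induced by $W$ is $G(W)$. A *packing* is an independent set, taken in $G(N)$ unless another graph is named. For $k\in M$, $N(k)$ is the set of neighbors of $k$, and $N[k]=N(k)\cup\{k\}$. A vertex set is *$P_4$-free* if it contains no induced path on four vertices. We write $x(K)=\sum_{i\in K}x_i$, and $\omega_x(U)$ for the maximum of $x(K)$ over the cliques $K\subseteq U$, including the empty clique.

Let $t_{k1}<\dots<t_{kr_k}$ be the distinct weights of the edges at $k$, and let $t_{k0}=0$. For $1\le h\le r_k$, put

$$
\delta_{kh}=t_{kh}-t_{k,h-1},\qquad N_h(k)=\{i\in N(k):a_{ik}\ge t_{kh}\}.
$$

For $A\subseteq N$, let $f_k(A)=\max\{a_{ik}:i\in A\cap N(k)\}$, with $\max\emptyset=0$. As in the usual extended formulation of a mixing set,

$$
f_k(A)=\sum_{h:\ A\cap N_h(k)\ne\emptyset}\delta_{kh}. \tag{1}
$$

## 2 The case of local conflict graphs

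Fix $k\in M$. For a component $D$ of $G-N[k]$, let $\partial D$ be the set of vertices of $N(k)$ with a neighbor in $D$. We call $\partial D$ an *attachment set* of $k$. The graph $G$ is *local* if the following hold for every $k\in M$.

- **(L1)** Every clean odd cycle through $k$ lies in $N[k]$.
- **(L2)** Every attachment set of $k$ is $P_4$-free.

We often use (L1) in the following form: two clean cycles through $k$ that both leave $N[k]$ cannot differ in length by one.

We treat convex combinations as probability distributions, in the spirit of [21]. A random packing $S$ *represents* $x$ if $\Pr(i\in S)=x_i$ for every vertex $i$ of the graph in which $S$ is taken. Thus $x\in Q$ if and only if some random packing represents $x$. The symbol $\simeq$ denotes equality in distribution. This section proves the following result.

**Theorem 2.1** *Let $G$ be local and $x\in Q$. For each $k\in M$, let $T_k$ be a random packing of $G(N(k))$ representing $x$. Then some random packing $S$ of $G(N)$ represents $x$ and satisfies $\mathbb E f_k(S)\le\mathbb E f_k(T_k)$ for all $k\in M$.*

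### 2.1 Blocks

A nonempty set $Z\subseteq N(k)$ is a *module of $k$* if every vertex of $N(k)\setminus Z$ is adjacent to all or none of $Z$. The union of two intersecting modules is a module. Between two disjoint modules, either all edges are present or none is.

A module meets an induced four-vertex path of $G(N(k))$ in zero, one or four vertices. A $P_4$-free module therefore meets such a path at most once, and so the union of two intersecting $P_4$-free modules is a $P_4$-free module. Since singletons are modules, the maximal $P_4$-free modules partition $N(k)$. We call them the *blocks* of $k$.

**Lemma 2.2** *If $G$ is local, any two nonadjacent vertices of an attachment set of $k$ lie in the same block of $k$.*

*Proof.* Let $i,j\in\partial D$ be nonadjacent, and let $P$ be a shortest $i$–$j$ path with interior in $D$. Suppose that $v\in N(k)\setminus\partial D$ is adjacent to $i$ but not to $j$. Since $P$ is induced and $v$ has no neighbor in $D$, the cycles $k,P,k$ and $k,v,P,k$ are clean. Both leave $N[k]$, and their lengths differ by one, contrary to (L1).

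Hence no vertex of $N(k)\setminus\partial D$ distinguishes two nonadjacent vertices of $\partial D$. It follows that every component of the complement of $G(\partial D)$ is a module of $k$. It is $P_4$-free by (L2), so it lies in a block. □

### 2.2 Exchanges

Two packings can be exchanged for two others by recoloring their symmetric difference, as in Chvátal's analysis of adjacency on $Q$ [4]. The next lemma provides one recoloring that serves all continuous vertices at once.

**Lemma 2.3** *Suppose that (L1) holds for all $k$, and let $B\subseteq N$ induce a bipartite graph. Then $G(B)$ has a proper 2-coloring with the following property. For every $k\in M$, every $P_4$-free module $Z$ of $k$ and every $h$, the set $B\cap Z\cap N_h(k)$ is monochromatic if it is independent.*

*Proof.* Let $I_k$ be the set of isolated vertices of $G(B\cap N(k))$. Call the other components of this graph the *pieces* of $k$. In each piece $X$ of $k$, choose a vertex $\rho(k,X)$ maximizing $a_{ik}$.

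*Step 1.* Let $G^+$ be the graph on $B\cup M$ with the edges of $G(B)$ and the edges $(i,k)$ for $k\in M$, $i\in I_k$. We show that $G^+$ is bipartite.

Otherwise, take a shortest odd cycle $C$ of $G^+$. It contains some $k\in M$, because $G(B)$ is bipartite. It is clean, because it is chordless in $G^+$ and $G^+$ contains every binary edge on $B$. By (L1), $C-k$ is a path with at least two vertices in $B\cap N(k)$. Its ends are therefore not in $I_k$, a contradiction.

Fix a proper 2-coloring $\varphi$ of $G^+$.

*Step 2.* For a piece $X$ of $k$, let $W(k,X)$ be the component of $G(B\cup M)-k$ containing $X$. We show that

$$
W(k,X)\cap N(k)=X. \tag{2}
$$

Otherwise, let $P$ be a shortest path in $G(B\cup M)-k$ from $X$ to $(B\cap N(k))\setminus X$. This path is induced, and its interior is nonempty and disjoint from $N[k]$. Let $i\in X$ and $p$ be its first two vertices, and let $i'$ be a neighbor of $i$ in $X$.

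By minimality, $i'$ has no neighbor on $P$ other than $i$ and possibly $p$. If $i'$ is adjacent to $p$, then $p$ is continuous, since $G(B)$ has no triangle. Thus $k,P,k$ and $k,i',P,k$ are both clean, contrary to (L1).

*Step 3.* We modify $\varphi$ so that

$$
\varphi(\rho(k,X))\ne\varphi(k)\quad\text{for every }k\text{ and every piece }X\text{ of }k. \tag{3}
$$

If $(k,X)$ violates (3), interchange the colors on $W(k,X)$. By (2), the only edges of $G(B\cup M)$ leaving this set join $X$ to $k$. None of them belongs to $G^+$, so $\varphi$ remains proper on $G^+$.

The interchange corrects $(k,X)$ and affects no other pair $(k',X')$. Indeed, if $k'\ne k$, then $k'$ and $\rho(k',X')$ are adjacent in $G(B\cup M)-k$, so both change color or neither does. If $k'=k$ and $X'\ne X$, neither changes color, by (2). Hence the violations can be corrected one at a time.

*Step 4.* Let $U=B\cap Z\cap N_h(k)$ be independent. If a vertex of $(B\cap N(k))\setminus Z$ has a neighbor in $Z$, it is adjacent to all of $U$, and $U$ is monochromatic.

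Otherwise, every piece of $k$ that meets $Z$ lies in $Z$. We show that $\varphi(i)\ne\varphi(k)$ for every $i\in U$. For $i\in I_k$, this holds because $\varphi$ is proper on $G^+$. Suppose that $i$ lies in a piece $X\subseteq Z$, and write $\rho=\rho(k,X)$. Since $a_{\rho k}\ge a_{ik}$, we have $\rho\in U$. So $i$ and $\rho$ are equal or nonadjacent. In the latter case they have a common neighbor in $X$, since $X$ is connected and $P_4$-free. In both cases $\varphi(i)=\varphi(\rho)\ne\varphi(k)$. □

**Proposition 2.4** *Suppose that (L1) holds for all $k$. Every $x\in Q$ is represented by a random packing $S$ such that*

$$
\Pr\big(S\cap Z\cap N_h(k)\ne\emptyset\big)=\omega_x\big(Z\cap N_h(k)\big) \tag{4}
$$

*for every $k\in M$, every $P_4$-free module $Z$ of $k$ and every $h$.*

*Proof.* Let $\mathcal U$ be the family of all these sets $Z\cap N_h(k)$, and let $\nu(A)$ be the number of members of $\mathcal U$ that meet $A$. The distributions representing $x$ form a nonempty polytope. Choose one that minimizes $\mathbb E\nu(S)$.

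*Claim.* If packings $A_1,A_2$ have positive probability and both meet $U\in\mathcal U$, then $U$ meets $A_1\cap A_2$ or $U\cap(A_1\cup A_2)$ contains an edge.

To prove the claim, apply Lemma 2.3 to $B=A_1\triangle A_2$. Let $B_1,B_2$ be the color classes, and put $A'_j=(A_1\cap A_2)\cup B_j$. These are packings, and their incidence vectors have the same sum as those of $A_1,A_2$. Each $U\in\mathcal U$ falls under one of three cases.

- If $U$ meets $A_1\cap A_2$, or $U\cap B$ contains an edge, then $U$ meets all four packings.
- If $U$ misses $A_1\cup A_2$, it meets none of them.
- Otherwise, $U\cap B$ is nonempty and monochromatic. Then $U$ meets exactly one of $A'_1,A'_2$ and at least one of $A_1,A_2$.

Thus $\nu(A'_1)+\nu(A'_2)\le\nu(A_1)+\nu(A_2)$, with strict inequality if the claim fails. In that case, moving the same small probability from $A_1$ to $A'_1$ and from $A_2$ to $A'_2$ contradicts minimality. This proves the claim.

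We now prove (4) by induction on $|Z|$. It is clear for $|Z|=1$. A $P_4$-free graph with at least two vertices is disconnected or has a disconnected complement [19]. So a larger $Z$ splits into nonempty sets $Z_1,Z_2$ with all edges or no edges between them. Both are $P_4$-free modules of $k$. Put $U_j=Z_j\cap N_h(k)$, and let $\mathcal E_j$ be the event that $S$ meets $U_j$. By induction, $\Pr(\mathcal E_j)=\omega_x(U_j)$.

If all edges are present, the events are disjoint, and both sides of (4) equal $\omega_x(U_1)+\omega_x(U_2)$. If no edge is present, one event almost surely contains the other. Otherwise, some packing of positive probability would meet $U_1$ but not $U_2$, and another would meet $U_2$ but not $U_1$, contrary to the claim for $U_1\cup U_2$. Both sides of (4) then equal $\max\{\omega_x(U_1),\omega_x(U_2)\}$. □

### 2.3 Rearranging one star

Proposition 2.4 controls the distribution within each block. It remains to arrange the blocks relative to one another.

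**Lemma 2.5** *Fix $k\in M$. Suppose that a random packing $S$ satisfies (4) for all blocks of $k$ and all $h$. Let $T$ be a random packing of $G(N(k))$ representing $x$. Then there is a random packing $R$ of $G(N(k))$ such that $\mathbb E f_k(R)\le\mathbb E f_k(T)$ and $R\cap Y\simeq S\cap Y$ for every block $Y$ of $k$.*

*Proof.* The packing $T$ meets a clique $K\subseteq N(k)$ with probability $x(K)$. Hence, for every block $Y$ and every $h$,

$$
\Pr\big(f_k(T\cap Y)\ge t_{kh}\big)\ \ge\ \omega_x(Y\cap N_h(k))\ =\ \Pr\big(f_k(S\cap Y)\ge t_{kh}\big).
$$

Order the subsets of $Y$ by nondecreasing $f_k$, and sample both distributions by their quantiles from a single uniform variable. This gives a pair $(T_Y,R_Y)$ with $T_Y\simeq T\cap Y$, $R_Y\simeq S\cap Y$ and $f_k(R_Y)\le f_k(T_Y)$.

Draw $T$. For each $Y$, draw $R_Y$ from its conditional distribution given $T_Y=T\cap Y$, and put $R=\bigcup_Y R_Y$. Then $f_k(R)\le f_k(T)$. Since the weights are positive, $R$ meets only blocks that $T$ meets. Two such blocks are disjoint modules containing a nonadjacent pair, so there is no edge between them. Hence $R$ is a packing. □

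The next lemma adapts the gluing argument for clique cutsets in [4]; see [6] for other cutsets.

**Lemma 2.6** *Let $G$ be local and $k\in M$. Let $S$ and $R$ be random packings of $G(N)$ and $G(N(k))$, with $R\cap Y\simeq S\cap Y$ for every block $Y$ of $k$. Then there is a random packing $S'$, representing the same point as $S$, such that*

$$
S'\cap N(k)\simeq R,\qquad S'\cap N(k')\simeq S\cap N(k')\quad\text{for all }k'\in M\setminus\{k\}.
$$

*Proof.* Let $D$ be a component of $G-N[k]$. By Lemma 2.2, vertices of $\partial D$ in different blocks are adjacent. A nonempty packing $A\subseteq\partial D$ therefore lies in one block $Y$. Moreover, a packing meets $\partial D$ exactly in $A$ if and only if it meets $Y\cap\partial D$ exactly in $A$. Thus

$$
\Pr(R\cap\partial D=A)=\Pr(S\cap\partial D=A)
$$

for every nonempty $A$, and consequently $R\cap\partial D\simeq S\cap\partial D$.

Draw $R$. For each $D$, draw $S_D$ from the conditional distribution of $S\cap D$ given that $S\cap\partial D$ equals the drawn value of $R\cap\partial D$. Put $S'=R\cup\bigcup_D S_D$. Every edge leaving $D$ ends in $\partial D$, so $S'$ is a packing. By construction,

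$$
S'\cap(D\cup\partial D)\simeq S\cap(D\cup\partial D).
$$

Every binary vertex lies in a block of $k$ or in some $D$, so $S'$ and $S$ represent the same point. Every $k'\in M\setminus\{k\}$ lies in some $D$, and then $N(k')\subseteq D\cup\partial D$. □

*Proof of Theorem 2.1.* Start with the random packing of Proposition 2.4. For each $k\in M$ in turn, apply Lemma 2.5 with $T=T_k$, followed by Lemma 2.6. The distribution on $N(k)$ changes only when $k$ is processed. Hence (4) still holds at $k$ when its turn comes, and $\mathbb E f_k(S)\le\mathbb E f_k(T_k)$ holds from then on. □

## 3 MVP polytope

We first express membership in conv(MVP) through random packings.

**Proposition 3.1** *A point $(x,y)$ belongs to conv(MVP) if and only if some random packing $S$ represents $x$ and satisfies $0\le y_k\le u_k-\mathbb E f_k(S)$ for all $k\in M$.*

*Proof.* [⇒] A point of MVP with binary support $A$ satisfies $0\le y_k\le u_k-f_k(A)$. Take expectations.

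[⇐] Choose $\theta_k\in[0,1]$ with $y_k=\theta_k(u_k-\mathbb E f_k(S))$. The random point with binary support $S$ and continuous coordinates $\theta_k(u_k-f_k(S))$ lies in MVP and has expectation $(x,y)$. □

### 3.1 Valid inequalities

We consider three classes of inequalities at a continuous vertex $k$. Let $i_1,\dots,i_s\in N(k)$ have strictly increasing weights, where $s\ge0$, and put $a_{i_0k}=0$. The *star inequality* of [1] is

$$
y_k+\sum_{j=1}^s(a_{i_jk}-a_{i_{j-1}k})\,x_{i_j}\le u_k. \tag{5}
$$

At the incidence vector of any set $A\subseteq N$, the sum is at most $f_k(A)$. So (5) is valid even if the binary edges are ignored.

For possibly empty cliques $K_h\subseteq N_h(k)$, the *clique-star inequality* is

$$
y_k+\sum_{h=1}^{r_k}\delta_{kh}\,x(K_h)\le u_k. \tag{6}
$$

It is valid by (1), since a packing meets a clique at most once. Every star inequality has this form with $|K_h|\le1$. Taking $K_h=K\cap N_h(k)$ for a fixed clique $K$ gives a mixed clique inequality of [1]. The class (6) also overlaps with the strengthened star and lifted bound inequalities of that paper.

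Finally, for $\pi\in\mathbb R^{N(k)}$, let $\beta_k(\pi)$ be the maximum of $\pi(A)-f_k(A)$ over the packings $A\subseteq N(k)$. The *generalized star inequality*

$$
y_k+\sum_{i\in N(k)}\pi_ix_i\le u_k+\beta_k(\pi) \tag{7}
$$

is valid by the definition of $\beta_k$.

**Example.** Let $G(N)$ be the path $1,2,3,4$. Join one continuous vertex to its four vertices with weights $2,1,1,2$, and let $u=2$. This graph is chordal. The inequality $y+2x_1+x_2\le2$ has the form (6), with $K_1=\{1,2\}$ and $K_2=\{1\}$. The point with all coordinates $\frac12$ has $x\in Q$ and satisfies every inequality (6). It violates the generalized star inequality $y+x_1+x_2+x_3+x_4\le2$. □

To prove necessity, we use small weights to imitate the deletion of mixed edges. Let $W\subseteq N\cup M$, and obtain $G^-$ from $G(W)$ by deleting some mixed edges. For $0<\varepsilon<1$, give the deleted edges weight $\varepsilon$, give all other mixed edges of $G$ weight $1$, and put $u_k=1$ for all $k$. For $w\in\mathbb R^W$, obtain $w^\varepsilon\in\mathbb R^{N\cup M}$ by multiplying the continuous coordinates by $1-\varepsilon$ and adding zeros outside $W$. Write $z=(x,y)$, and let $\alpha(G^-)$ be the largest size of a packing of $G^-$.

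**Proposition 3.2** *With these weights, $z(W)\le\alpha(G^-)$ is valid for MVP. If $w$ is a convex combination of incidence vectors of packings of $G^-$, then $w^\varepsilon\in$ conv(MVP).*

*Proof.* A point of MVP has coordinates at most one, and its support meets $W$ in a packing of $G^-$. This proves the first statement. If $w$ is the incidence vector of a packing of $G^-$, then $w^\varepsilon\in\mathrm{MVP}$. The second statement follows by linearity. □

### 3.2 Complete descriptions

An inequality is *supported on* a vertex set if its coefficients vanish outside that set. We can now prove the main theorem.

**Theorem 3.3** *For any mixed conflict graph $G$, the following are equivalent.*

1. *$G$ is local.*
2. *For all weights, the generalized star inequalities (7) suffice.*
3. *For all weights, conv(MVP) is described by inequalities each of which is supported on $N$ or on some $N[k]$, $k\in M$.*

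*Proof.* [1 ⇒ 2] Let $x\in Q$ and $y\ge0$ satisfy (7). For each $k$, minimize $\mathbb E f_k(T)$ over the random packings $T$ of $G(N(k))$ representing $x$. This is a feasible, bounded linear program in the probabilities. By duality, an optimal $T_k$ satisfies

$$
\mathbb E f_k(T_k)=\max_\pi\Big\{\sum_{i\in N(k)}\pi_ix_i-\beta_k(\pi)\Big\}\le u_k-y_k.
$$

Theorem 2.1 and Proposition 3.1 now give $(x,y)\in$ conv(MVP).

[2 ⇒ 3] This is immediate.

[3 ⇒ 1] Suppose that $G$ is not local. We construct $k\in M$, a set $W$ containing $k$, a graph $G^-$ as above, and $w\in\mathbb R^W$ such that

- (a) $w(W)>\alpha(G^-)$;
- (b) on each of $W\setminus\{k\}$ and $W\cap N[k]$, the vector $w$ agrees with some convex combination of incidence vectors of packings of $G^-$.

Neither $N$ nor any $N[k']$ with $k'\ne k$ contains $k$. So, by (b) and Proposition 3.2, $w^\varepsilon$ satisfies every valid inequality of the kind in statement 3. By (a), $w^\varepsilon\notin$ conv(MVP) for small $\varepsilon$. Thus statement 3 fails.

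*Case 1: (L1) fails at some $k$.* Let $C$ be a clean odd cycle through $k$ that leaves $N[k]$. Let $W$ be its vertex set, let $G^-=C$, and let $w\equiv\frac12$. Then (a) holds. Both sets in (b) are proper subsets of $W$, so they induce bipartite subgraphs of $C$. Averaging the two color classes gives (b).

*Case 2: (L1) holds everywhere, but (L2) fails at some $k$.* Let $v_1,v_2,v_3,v_4$ be an induced path in an attachment set $\partial D$ of $k$. Let $v_1,p_1,\dots,p_q,v_4$ be a shortest path with interior in $D$. Together with $k$ it forms a chordless cycle of length $q+3$ that leaves $N[k]$. Hence $q$ is odd.

Suppose that $v_2$ is adjacent to some $p_s$ with $s\ge2$, and take the largest such $s$. Then the cycles

$$
k,v_2,p_s,\dots,p_q,v_4,k\qquad\text{and}\qquad k,v_1,v_2,p_s,\dots,p_q,v_4,k
$$

are both clean, contrary to (L1). So there is no such $s$. The odd cycle $k,v_2,v_1,p_1,\dots,p_q,v_4,k$ has a binary chord by (L1), and this chord can only be $(v_2,p_1)$. Thus $p_1$ is the unique neighbor of $v_2$ among $p_1,\dots,p_q$. By symmetry, $p_q$ is the unique neighbor of $v_3$ among them.

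Let $W=\{k,v_1,\dots,v_4,p_1,\dots,p_q\}$, and obtain $G^-$ by deleting $(v_2,k)$ and $(v_3,k)$. A packing of $G^-$ has at most two vertices on the 5-cycle $k,v_1,\dots,v_4$. It has at most $(q+1)/2$ vertices on the path $p_1,\dots,p_q$. If it attains the latter bound, it contains $p_1$ and $p_q$, and hence none of $v_1,\dots,v_4$. Therefore $\alpha(G^-)\le(q+3)/2$.

Let $P_{\rm odd}$ and $P_{\rm even}$ be the sets of vertices $p_s$ with odd and even $s$. Put $w=\frac23$ on $P_{\rm even}\cup\{k\}$ and $w=\frac13$ on the rest of $W$. Then $w(W)=\frac{q+3}2+\frac13$, which gives (a). On $W\setminus\{k\}$, the vector $w$ is the average of the packings

$$
\{v_1,v_3\}\cup P_{\rm even},\qquad \{v_2,v_4\}\cup P_{\rm even},\qquad P_{\rm odd}.
$$

On $W\cap N[k]$, it is the average of $\{v_1,v_4\}$, $\{v_2,k\}$ and $\{v_3,k\}$. This gives (b). □

**Theorem 3.4** *The clique-star inequalities (6) suffice for all weights if and only if every clean odd cycle of $G$ is a triangle.*

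*Proof.* [⇐] A triangle through $k$ lies in $N[k]$, so (L1) holds. An induced four-vertex path in $N(k)$ would form a clean 5-cycle with $k$. Hence every nonempty $N(k)$ is itself a $P_4$-free module. For $x\in Q$, Proposition 2.4 and (1) give a random packing $S$ representing $x$ with

$$
\mathbb E f_k(S)=\sum_h\delta_{kh}\,\omega_x(N_h(k))\qquad\text{for all }k\in M.
$$

Choose each $K_h$ to maximize $x(K_h)$. Then (6) reads $y_k\le u_k-\mathbb E f_k(S)$, and Proposition 3.1 applies.

[⇒] By Theorem 3.3, $G$ is local. Suppose that $C$ is a clean odd cycle of length at least five through $k\in M$. Then $C$ lies in $N[k]$. Take $G^-=C$ and $w\equiv\frac12$. For small $\varepsilon$, the point $(x,y)=w^\varepsilon$ is not in conv(MVP). As in Case 1 above, it satisfies every valid inequality that does not involve $y_k$.

The weights at $k$ are $\varepsilon$ and $1$. Every clique $K_1$ has $x(K_1)\le1$. The only vertices of $C$ in $N_2(k)$ are the two cycle neighbors of $k$. They are nonadjacent, so $x(K_2)\le\frac12$. The left side of (6) is therefore at most

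$$
\frac{1-\varepsilon}2+\varepsilon+\frac{1-\varepsilon}2=1.
$$

Hence the clique-star inequalities do not suffice. □

For the original star inequalities, the answer does not depend on the weights.

**Theorem 3.5** *For any fixed weights, the star inequalities (5) suffice if and only if no continuous vertex lies on a chordless odd cycle of $G$.*

*Proof.* [⇐] A mixed chord $(i,k)$ splits a clean odd cycle into two shorter clean cycles through $k$, one of which is odd. A shortest clean odd cycle would therefore be chordless, so $G$ has no clean odd cycle. Thus Theorem 3.4 applies, and every $N(k)$ is independent.

Given $x\in Q$, order $N(k)$ by nonincreasing $x_i$, and let $i(h)$ be the first member of $N_h(k)$. The choice $K_h=\{i(h)\}$ maximizes the left side of (6). Now $i(h+1)=i(h)$ whenever $i(h)\in N_{h+1}(k)$. So the distinct vertices $i_1,\dots,i_s$ of this sequence have strictly increasing weights, and $i(h)=i_j$ exactly when $a_{i_{j-1}k}<t_{kh}\le a_{i_jk}$. The maximizing inequality is therefore a star inequality.

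[⇒] Let $C$ be a chordless odd cycle containing a continuous vertex, and let $B$ be its set of binary vertices. Put $x=\frac12$ on $B$ and $x=0$ elsewhere, and put $y_k=u_k-\frac12f_k(B)$ for all $k$. Since $G(B)$ is a union of paths, $x\in Q$. Also $y\ge0$, and the remark after (5) shows that $(x,y)$ satisfies all star inequalities.

Suppose that $S$ is a random packing as in Proposition 3.1. Let $k$ be a continuous vertex of $C$ with cycle neighbors $i,j$, where $a_{ik}\ge a_{jk}$. Then

$$
\tfrac12a_{ik}\ \ge\ \mathbb E f_k(S)=\tfrac12a_{ik}+a_{jk}\Pr(j\in S,\ i\notin S).
$$

Since $x_i=x_j$, it follows that almost surely $S$ contains both or neither of $i,j$. Almost surely, $S$ also contains exactly one end of each binary edge of $C$. Going around $C$, we conclude that its number of binary edges is even. Its number of mixed edges is even as well, which is impossible because $C$ is odd. Hence $(x,y)\notin$ conv(MVP). □

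If $E=\emptyset$, then $G$ is bipartite and $Q=[0,1]^N$, so Theorem 3.5 contains [1, Theorem 3.6].

We next give two classes of local graphs. A *hole* is a chordless cycle of length at least four. A graph is *i-triangulated* if every odd cycle can be triangulated by noncrossing chords [8]. Bipartite graphs and chordal graphs are i-triangulated, and i-triangulated graphs are perfect [8].

**Proposition 3.6** *$G$ is local if no continuous vertex lies on a hole, or if $G$ is i-triangulated.*

*Proof.* In the first case every attachment set of $k$ is a clique, since two nonadjacent members would lie on a hole with $k$. This gives (L2). A cycle through $k$ that leaves $N[k]$ has a subpath with nonempty interior in some component $D$ of $G-N[k]$ and distinct ends in $\partial D$. The edge joining these ends is a binary chord. This gives (L1).

Now let $G$ be i-triangulated, and triangulate a clean odd cycle of length at least five. Every triangle has a chord as a side, so it contains exactly one continuous vertex. Two triangles sharing a chord share that vertex. Hence all the triangles contain the same continuous vertex, which gives (L1).

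If (L2) fails, we obtain the subgraph $G(W)$ of Case 2 in the proof of Theorem 3.3. For $q\ge3$, the cycle $v_2,p_1,\dots,p_q,v_3$ is an odd hole. For $q=1$, the only chords of the 5-cycle $k,v_1,v_2,p_1,v_4$ are $(v_2,k)$ and $(v_1,p_1)$, and they cross. Both cases contradict the hypothesis. □

In particular, on chordal graphs conv(MVP) is described by nonnegativity, the clique inequalities of $G(N)$, and (7).

### 3.3 Separation

From here on, computational statements assume rational data. We use the polynomial equivalence of linear optimization and separation over rational polytopes [9].

**Theorem 3.7** *On local graphs, MVPP can be solved in polynomial time given an oracle for weighted vertex packing in $G(N)$.*

*Proof.* Let $Q_k$ be the mixed vertex packing polytope of $G(N[k])$. At an extreme point of $Q_k$, the variable $y_k$ equals $0$ or $u_k-t_{kh}$ for some $0\le h\le r_k$. Fixing $y_k$ leaves a vertex packing problem on $\{i\in N(k):a_{ik}\le u_k-y_k\}$, which the oracle solves. So we can optimize, and hence separate, over $Q$ and over every $Q_k$.

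Since (7) and $y_k\ge0$ are valid for $Q_k$, Theorem 3.3 gives

$$
\mathrm{conv(MVP)}=\{(x,y):x\in Q,\ (x_{N(k)},y_k)\in Q_k\text{ for all }k\in M\}.
$$

We can therefore separate over conv(MVP), and find an optimal extreme point, in polynomial time. □

**Corollary 3.8** *MVPP is polynomially solvable on local graphs with $G(N)$ perfect. In particular, it is polynomially solvable on i-triangulated graphs, and hence on chordal graphs.*

*Proof.* Weighted vertex packing is polynomially solvable on perfect graphs [9]. Apply Theorem 3.7 and Proposition 3.6. □

## 4 Computational complexity

Corollary 3.8 proves the conjecture of [1] for chordal graphs. Its remaining parts are false unless P = NP. The first statement below is related to the NP-hardness of general submodular minimization under disjoint clique constraints [18].

**Theorem 4.1** *MVPP is NP-hard on each of the following classes of perfect graphs.*

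1. *The comparability graphs in which $E$ is a matching and $F=N\times M$.*
2. *The planar line graphs of bipartite graphs that are cubic and have no cycle of length four.*

*Proof.* Apply Proposition 3.2 with $W=N\cup M$ and $\varepsilon=1/(|M|+2)$. The maximum of $z(W)$ over MVP lies in the interval $(\alpha(G^-)-1,\ \alpha(G^-)]$, so it determines $\alpha(G^-)$. We also use the fact that subdividing an edge twice increases $\alpha$ by exactly one [17].

For the first class, take any graph $\Gamma$ and obtain $G^-$ by subdividing every edge twice. Make the original vertices continuous and the new vertices binary. Obtain $G$ by adding all missing edges between $N$ and $M$. Orienting the matching $E$ arbitrarily and every mixed edge toward $M$ gives a transitive acyclic orientation of $G$. Since $\alpha(G^-)=\alpha(\Gamma)+|E(\Gamma)|$, the problem is NP-hard.

For the second class, let $\Gamma$ be a 2-connected cubic planar graph. Computing $\alpha(\Gamma)$ is NP-hard for these graphs [14]. Let $G$ have a vertex $(v,e)$ for each incident vertex–edge pair of $\Gamma$, two pairs being adjacent if they share their vertex or their edge. Thus $G$ replaces each vertex of $\Gamma$ by a triangle. It is planar and cubic, has no 4-cycle, and is the line graph of the bipartite graph obtained by subdividing each edge of $\Gamma$ once.

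By Petersen's theorem, $\Gamma$ has a perfect matching $J$, which can be found in polynomial time. Orient each cycle of $\Gamma-J$ cyclically, and make $(v,e)$ continuous exactly when $e$ is the arc leaving $v$. The continuous vertices are independent. In each triangle, delete the edge between the two pairs $(v,e)$ with $e\notin J$; this is a mixed edge. The resulting graph $G^-$ is $\Gamma$ with every edge outside $J$ subdivided twice. Hence $\alpha(G^-)=\alpha(\Gamma)+|E(\Gamma)\setminus J|$. □

These two classes yield a complete classification for one forbidden induced subgraph. The *paw* is a triangle with one pendant edge.

**Theorem 4.2** *Let $H$ be a fixed graph. On perfect graphs with no induced copy of $H$, MVPP is polynomially solvable if $H$ has maximum degree at most one or is an induced subgraph of the paw. For every other $H$ it is NP-hard.*

*Proof.* Suppose that $H$ has maximum degree at most one. Then $G$ has no induced matching with $|V(H)|$ edges. Graphs with no induced matching of a fixed size have polynomially many maximal packings [2], and these can be listed in polynomial time [20]. Restricting the binary support to a maximal packing of $G(N)$ gives an instance with $E=\emptyset$. We solve each of these by Corollary 3.8 and take the best solution.

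Suppose next that $H$ is an induced subgraph of the paw. Then $G$ is paw-free, so each component is triangle-free or complete multipartite [16]. A triangle-free perfect graph is bipartite, and Corollary 3.8 applies. A complete multipartite graph has no induced matching with two edges, and the preceding paragraph applies.

Finally, if all graphs in one class of Theorem 4.1 exclude $H$, the problem is NP-hard. So suppose that $H$ is an induced subgraph of a member of each class. From the first class, $V(H)$ splits into an independent set $A$ and a set $B$ inducing maximum degree at most one, with all edges between $A$ and $B$. If either set is empty, $H$ has maximum degree at most one. Otherwise $|A|=1$ or $|B|=1$, since $H$ has no 4-cycle, and so some vertex of $H$ is adjacent to all the others. In a cubic line graph without 4-cycles, every closed neighborhood induces a paw. Hence $H$ is an induced subgraph of the paw. □

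## 5 Extensions

The sufficiency part of Theorem 3.5 extends from maxima to arbitrary submodular functions. Let $g_k$ be submodular on the subsets of $N(k)$, with $g_k(\emptyset)=0$. Given $x\in[0,1]^N$, index $N(k)=\{i_1,\dots,i_s\}$ so that $x_{i_1}\ge\dots\ge x_{i_s}$, and put $x_{i_{s+1}}=0$. The Lovász extension

$$
\hat g_k(x)=\sum_{j=1}^s(x_{i_j}-x_{i_{j+1}})\,g_k(\{i_1,\dots,i_j\})
$$

is convex and agrees with $g_k$ at binary points [13].

**Theorem 5.1** *If no continuous vertex lies on a chordless odd cycle, then*

$$
\mathrm{conv}\{(x,\eta):x\in Q\cap\{0,1\}^N,\ \eta_k\ge\hat g_k(x),\ k\in M\}
=\{(x,\eta):x\in Q,\ \eta_k\ge\hat g_k(x),\ k\in M\}.
$$

*Proof.* The right side is convex, so it contains the left side. For the converse, recall from the proof of Theorem 3.5 that (L1) holds and every $N(k)$ is independent. In particular, every pair $\{i,j\}\subseteq N(k)$ is a $P_4$-free module of $k$.

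Given $x\in Q$, apply Proposition 2.4 with all weights equal to one. The resulting $S$ meets each such pair with probability $\max\{x_i,x_j\}$. So if $x_i\ge x_j$, then almost surely $j\in S$ implies $i\in S$. Hence $S\cap N(k)=\{i_1,\dots,i_j\}$ with probability $x_{i_j}-x_{i_{j+1}}$, and $\mathbb E g_k(S\cap N(k))=\hat g_k(x)$ for all $k$ simultaneously. This proves the reverse inclusion. □

For $E=\emptyset$, this is the theorem of Baumann, Berckey and Buchheim [3] used in [12]. Hochbaum [11] gives a related optimization result for bipartite graphs.

Theorems 3.3 and 3.4 concern all weights on a given graph. We leave open the corresponding characterizations for a single fixed choice of weights.
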